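# A Short Derivation of the Koopman Form of Discrete-Time Systems with Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Koopman model describes a nonlinear system through functions of its state, called observables. Iacob, Tóth and Schoukens proved that finitely many $\mathcal C^1$ observables on a convex invariant set, with a span that is invariant under the unforced dynamics, lift the forced discrete-time system exactly. They obtain the input term by one integration and a *linear parameter-varying* (LPV) model by a second. We obtain the exact lifting by a subtraction and an LPV model by a division, using only the invariance of the set and of the span. Convexity and differentiability are needed just to rewrite the input term as their integral. This takes one more line and recovers their theorem in full. That line is the same application of the fundamental theorem of calculus as in the original proof, so it is shortened but not replaced. We show that the integral formula in turn implies the fundamental theorem.

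## 1 Introduction

Linear models are much easier to analyse and control than nonlinear ones. The Koopman framework [1] obtains such models by following observables instead of the state. If the span of finitely many observables is invariant under an autonomous system, then these observables obey a linear equation. The question is what remains of that equation once an input acts.

In *continuous time*, one splits the vector field into an unforced part and a remainder, and the chain rule carries the splitting over to the observables [2,3].

In *discrete time* (DT), the answer is the main theorem of Iacob, Tóth and Schoukens [3, Theorem 2]. They apply the *fundamental theorem of calculus* (FTC) along a segment in the state set to separate the input term. They then differentiate this term and apply the FTC again, along a segment in the input set, to reach an LPV model [3, Lemma 1]. The later extension to noisy systems keeps both stages [4, Section 3.2]. These are the closest derivations known to us. The segment identity they use is classical (Hadamard's lemma), and it also underlies the LPV conversion method of [5].

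Our starting point is that the splitting can be made after the lifting instead of before it. No rule is then needed to carry a sum through a nonlinear map. This leads to the following results, all for an invariant state set and observables whose span is invariant under the unforced dynamics.

- **C1** The exact lifting follows from one subtraction. For a convex state set and $\mathcal C^1$ observables, one more line gives [3, Theorem 2] at full strength.
- **C2** An exact LPV form follows without derivatives, integrals or convexity. Its input matrix can be chosen continuous if the lifted transition map is $\mathcal C^1$ near its domain. Alternatively, it can be chosen to minimize the constant in the error bound of [3].
- **C3** The integral formula of [3, Theorem 2] implies the FTC, so every proof of that theorem also proves the FTC.

The simplification has a definite limit. Both integrations disappear from the derivation of the exact lifting and of an LPV model. For the integral formula itself, we offer a shorter argument but no different idea, and C3 explains why the calculus cannot be removed there.

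We claim no novelty for the tools. Adding and subtracting the unforced value is used in [2,3], where it is applied to the dynamics before lifting. The rank-one formula behind C2 is Broyden's secant update [6], whose least-change property is standard [7]. The same device appears in discrete gradients [8] and in Carathéodory's description of the derivative [9].

Section 2 contains the proof of the main theorem and the LPV form. Section 3 treats the error bound, Section 4 gives two examples, and Section 5 concludes. C3 is proved in Appendix A.

## 2 Embedding of discrete-time systems

Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. A map $\Phi$ on a set $\mathbb X$ is called $\mathcal C^1$ if there is a continuous matrix function $\frac{\partial\Phi}{\partial x}$ on $\mathbb X$ such that, at every $x\in\mathbb X$,
$$\Phi(y)-\Phi(x)=\frac{\partial\Phi}{\partial x}(x)(y-x)+o(\|y-x\|)\quad\text{as } y\to x \text{ in }\mathbb X .$$
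This includes restrictions of maps that are continuously differentiable on an open neighbourhood of $\mathbb X$.

### 2.1 Koopman representation of autonomous systems

Let $\mathbb X\subseteq\mathbb R^{n_\mathrm x}$, let $f:\mathbb X\to\mathbb X$, and let $\Phi:\mathbb X\to\mathbb R^{n_\mathrm f}$ be a vector of observables. The condition $\Phi\circ f\in\operatorname{span}\{\Phi\}$ says that each component of $\Phi\circ f$ is a linear combination of the components of $\Phi$. Taking the coefficients as the rows of a matrix $A\in\mathbb R^{n_\mathrm f\times n_\mathrm f}$, it reads
$$\Phi(f(x))=A\Phi(x),\qquad x\in\mathbb X. \tag{1}$$

### 2.2 Koopman representation under inputs

Let $0\in\mathbb U\subseteq\mathbb R^{n_\mathrm u}$, and let the forced system be
$$x_{k+1}=f_\mathrm d(x_k,u_k),\qquad x_0\in\mathbb X,\quad u_k\in\mathbb U,\qquad f_\mathrm d(\mathbb X\times\mathbb U)\subseteq\mathbb X. \tag{2}$$
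The inclusion is the forward invariance of $\mathbb X$. It is needed, here as in [3], for $\Phi(x_{k+1})$ to be defined. Put
$$f(x)=f_\mathrm d(x,0),\qquad g(x,u)=f_\mathrm d(x,u)-f(x).$$

**Theorem 1.** *Let the system (2) and the observables $\Phi$ satisfy $\Phi\circ f\in\operatorname{span}\{\Phi\}$, with $A$ as in (1).*

*(i) The system has the exact lifting*
$$\Phi(x_{k+1})=A\Phi(x_k)+\mathcal B(x_k,u_k), \tag{3}$$
*where*
$$\mathcal B(x,u)=\Phi(f_\mathrm d(x,u))-\Phi(f_\mathrm d(x,0)). \tag{4}$$

*(ii) If moreover $\mathbb X$ is convex and $\Phi$ is $\mathcal C^1$, then*
$$\mathcal B(x,u)=\left(\int_0^1\frac{\partial\Phi}{\partial x}\bigl(f(x)+\lambda g(x,u)\bigr)\,\mathrm d\lambda\right)g(x,u). \tag{5}$$

**Proof.** By (1), the term subtracted in (4) is $A\Phi(x)$, which proves (i). For (ii), write $f=f(x)$ and $g=g(x,u)$. Both $f$ and $f+g$ lie in $\mathbb X$, hence so does the segment joining them, and the FTC (Appendix A) gives
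$$\mathcal B(x,u)=\Bigl[\Phi(f+\lambda g)\Bigr]_{\lambda=0}^{\lambda=1}=\int_0^1\frac{\partial\Phi}{\partial x}(f+\lambda g)\,g\,\mathrm d\lambda .\qquad\blacksquare$$

Equations (3) and (5) are the entire conclusion of [3, Theorem 2]. The compactness of $\mathbb X$ assumed there is not used.

The span condition in (i) cannot be weakened. Suppose that (3) holds for all states and inputs, with some $A$ and some $\mathcal B$ that vanishes at $u=0$. Setting $u=0$ gives (1), and then (3) forces (4). In particular, the input term is unique, and (5) is only another way of writing the difference (4).

### 2.3 LPV form

An LPV model requires the input term to be a matrix times $u$. Since $\mathcal B(x,0)=0$, it is enough to divide. Given any function $J:\mathbb X\to\mathbb R^{n_\mathrm f\times n_\mathrm u}$, for instance $J=0$, define
$$B_J(x,u)=J(x)+\frac{\bigl(\mathcal B(x,u)-J(x)u\bigr)u^\top}{\|u\|^2}\quad(u\neq0),\qquad B_J(x,0)=J(x). \tag{6}$$
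Write $F=\Phi\circ f_\mathrm d$ for the lifted transition map.

**Theorem 2.** *Let the system (2) and the observables $\Phi$ satisfy (1).*

*(i) For every $J$,*
$$\Phi(x_{k+1})=A\Phi(x_k)+B_J(x_k,u_k)u_k. \tag{7}$$

*(ii) If $F$ extends to a $\mathcal C^1$ map on an open neighbourhood of $\mathbb X\times\mathbb U$, and $J(x)=\frac{\partial F}{\partial u}(x,0)$, then $B_J$ is continuous on $\mathbb X\times\mathbb U$.*

**Proof.** Multiplying (6) by $u$ gives $B_J(x,u)u=\mathcal B(x,u)$, also for $u=0$. Thus (7) is (3).

In (ii), continuity is clear where $u\ne0$. Let $(x,u)\in\mathbb X\times\mathbb U$, with $u\neq0$, lie in a ball around $(\bar x,0)$ on which $F$ is $\mathcal C^1$. Apply the mean value inequality $\|h(1)-h(0)\|\le\max_{[0,1]}\|h'\|$ to $h(t)=F(x,tu)-tJ(x)u$. This yields
$$\|B_J(x,u)-J(x)\|=\frac{\|h(1)-h(0)\|}{\|u\|}\le\max_{0\le t\le1}\left\|\frac{\partial F}{\partial u}(x,tu)-\frac{\partial F}{\partial u}(x,0)\right\|.$$
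The right side tends to zero as $(x,u)\to(\bar x,0)$. Since $B_J(x,0)=J(x)$ and $J$ is continuous, $B_J$ is continuous at $(\bar x,0)$. $\blacksquare$

If $\Phi$ has a left inverse $\Phi^\dagger$, as in [3], set $z_k=\Phi(x_k)$, $p_k=(z_k,u_k)$ and $B_\mathrm z(z,u)=B_J(\Phi^\dagger(z),u)$. Then (7) becomes the LPV model
$$z_{k+1}=Az_k+B_\mathrm z(p_k)u_k .$$

For a single input, every factorization equals $\mathcal B(x,u)/u$ when $u\neq0$, so (6) agrees there with the input matrix of [3]. For several inputs the two can differ. The matrix of [3] may then be preferable, because it is polynomial whenever $F$ is.

That matrix also follows directly from (4). Suppose that $\mathbb U$ is convex and that each $F(x,\cdot)$ is $\mathcal C^1$. The term subtracted in (4) does not depend on $u$, so the matrix of [3, Lemma 1] is
$$B(x,u)=\int_0^1\frac{\partial\mathcal B}{\partial u}(x,\lambda u)\,\mathrm d\lambda=\int_0^1\frac{\partial F}{\partial u}(x,\lambda u)\,\mathrm d\lambda. \tag{8}$$
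By the FTC,
$$B(x,u)u=\bigl[F(x,\lambda u)\bigr]_{\lambda=0}^{\lambda=1}=\mathcal B(x,u).$$
Hence even this particular LPV model needs one integration instead of two. Neither (5) nor the convexity of $\mathbb X$ is involved.

### 2.4 Control-affine or linear input case

Let $f_\mathrm d(x,u)=f(x)+G(x)u$, with $\mathbb U$ convex and $\Phi$ in $\mathcal C^1$. Then (8) reads
$$B(x,u)=\left(\int_0^1\frac{\partial\Phi}{\partial x}\bigl(f(x)+\lambda G(x)u\bigr)\,\mathrm d\lambda\right)G(x).$$
This is the control-affine formula of [3], and a constant $G$ gives the linear input case. The Jacobian is evaluated at $f_\mathrm d(x,\lambda u)$, which lies in $\mathbb X$ by invariance, whether or not $\mathbb X$ is convex.

## 3 Approximation error of LTI Koopman forms

In [3], the LPV form is used to bound the error of a *linear time-invariant* (LTI) model
$$\hat z_{k+1}=A\hat z_k+\hat Bu_k,\qquad\hat z_0=\Phi(x_0).$$
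Nothing is lost in this bound by using (6). Take the constant function $J=\hat B$ and put
$$e_k=\Phi(x_k)-\hat z_k,\qquad\beta_*=\sup_{\mathbb X\times\mathbb U}\|B_{\hat B}-\hat B\|.$$

**Theorem 3.** *Let the system (2) and the observables $\Phi$ satisfy (1). If $\|A\|<1$, $\beta_*<\infty$ and the input is bounded, then*
$$\|e_k\|\le\frac{\beta_*}{1-\|A\|}\,\sup_{l\ge0}\|u_l\|,\qquad k\ge0. \tag{9}$$
*Moreover, $\beta_*\le\sup_{\mathbb X\times\mathbb U}\|B-\hat B\|$ for every matrix function $B$ with $B(x,u)u=\mathcal B(x,u)$.*

**Proof.** By (7), $\|e_{k+1}\|\le\|A\|\,\|e_k\|+\beta_*\|u_k\|$. Since $e_0=0$, induction gives (9). For the last claim, $B_{\hat B}(x,0)=\hat B$, while for $u\ne0$,
$$\|B_{\hat B}(x,u)-\hat B\|=\frac{\|(B(x,u)-\hat B)u\|}{\|u\|}\le\|B(x,u)-\hat B\|.\qquad\blacksquare$$

Taking $B$ from (8) shows that (9) implies the explicit bound in [3, Theorem 3(ii)].

## 4 Examples

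### 4.1 A polynomial system

The DT example of [3], taken on $\mathbb X=\mathbb R^2$ and $\mathbb U=\mathbb R$, has
$$f_\mathrm d(x,u)=\begin{bmatrix}a_1x_1+u\\a_2x_2-a_3x_1^2+x_1^2u\end{bmatrix},\quad\Phi(x)=\begin{bmatrix}x_1\\x_2\\x_1^2\end{bmatrix},\quad A=\begin{bmatrix}a_1&0&0\\0&a_2&-a_3\\0&0&a_1^2\end{bmatrix},$$
where the subscripts of $x$ now denote components. Formula (4) gives
$$\mathcal B(x,u)=\begin{bmatrix}u\\x_1^2u\\(a_1x_1+u)^2-(a_1x_1)^2\end{bmatrix}=\begin{bmatrix}1\\x_1^2\\2a_1x_1+u\end{bmatrix}u.$$
This is the input matrix found in [3], obtained without a Jacobian or an integral.

### 4.2 A system with no convex invariant subset

A footnote in [3] proposes meeting the convexity assumption by passing to a convex invariant subset of $\mathbb X$. Such a subset need not exist. Let $\mathbb X$ be the unit circle, $\mathbb U=\mathbb R$ and $f_\mathrm d(x,u)=-R(u)x$, where $R(u)$ is the rotation by the angle $u$. The nonempty convex subsets of $\mathbb X$ are single points, and $f(x)=-x$ fixes none of them.

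Theorems 1(i) and 2 still apply. With $\Phi(x)=x$ and $A=-I$, they give the continuous input matrix
$$B_J(x,u)=\frac{(I-R(u))x}{u}\quad(u\ne0),\qquad B_J(x,0)=\begin{bmatrix}x_2\\-x_1\end{bmatrix}.$$

## 5 Conclusion

When the state set is invariant and the span of the observables is invariant under the unforced dynamics, the exact DT Koopman form is an algebraic identity. Its input term is the difference between the lifted forced and unforced successors of the state, and dividing this difference by the input gives an LPV model. For $\mathcal C^1$ observables on a convex set, one line of calculus turns the difference into the integral of Iacob, Tóth and Schoukens.

## Appendix A: The Fundamental Theorem of Calculus

The only external result used in the proof of Theorem 1 is the following textbook fact [10, Theorems 6.21 and 6.24].

**Theorem 4 (FTC).** *If $h:[0,1]\to\mathbb R^m$ is $\mathcal C^1$, then $h(1)-h(0)=\int_0^1h'(\lambda)\,\mathrm d\lambda$.*

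Conversely, it is a special case of the theorem being proved.

**Proposition 5.** *The statement of [3, Theorem 2], restricted to the scalar system $x_{k+1}=u_k$ on $\mathbb X=\mathbb U=[0,1]$ with one observable, implies Theorem 4.*

**Proof.** It suffices to treat $m=1$. Put $\Phi=h-h(0)$. The set $\mathbb X$ is compact, convex and invariant. Also $f=0$, $g(x,u)=u$ and $\Phi\circ f=0\in\operatorname{span}\{\Phi\}$. Hence (3) and (5) hold for some $A$. At $x_0=0$ and $u_0=1$ they read
$$h(1)-h(0)=A\Phi(0)+\int_0^1h'(\lambda)\,\mathrm d\lambda,$$
and $\Phi(0)=0$. $\blacksquare$
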